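# SIMULATING REFLECTING BROWNIAN MOTION IN AN ARBITRARY CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownian motion with normal reflection in a full-dimensional convex subset of $\mathbb R^N$ is simulated at a fixed time by $k$ steps of a Gibbs sampler. Each step draws once from a Gaussian distribution restricted to the set. With suitable step sizes the error in variation distance is $O(\sqrt N/k)$, with a constant independent of the set, the starting point and the time. The same bound holds for the Langevin diffusion of any convex potential, started at a minimum, and in that class its order is sharp for this sampler. Consequently, reflecting Brownian motion in a rational polyhedron can be simulated to accuracy $\delta$ in a number of real arithmetic operations polynomial in $\delta^{-1}$ and the bit length of the input. The proof rests on a variational inequality satisfied exactly by one step of the sampler.

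*Key words and phrases.* Reflecting Brownian motion, convex polyhedron, proximal sampler, gradient flow, simulation.

## 1. Introduction

Picture a particle diffusing in a planar wedge of very small angle. It strikes the walls at an enormous rate, so following it from one reflection to the next is hopeless. Yet the walls cannot be ignored. However small the angle, the distance from the apex is a Bessel process of dimension two. Suppose we take a fixed number of Gaussian steps and project back onto the wedge after each. As the angle shrinks, this becomes a walk on a half-line, which approximates a Bessel process of dimension one. No number of such steps is adequate for all wedges. A polyhedron in $\mathbb R^N$ can be thin in many directions at once, on scales exponentially small in the length of its description. Can Brownian motion in it still be simulated in polynomial time?

The question goes back to Matthews (1991). He wished to sample linear extensions of a partial order by running reflecting Brownian motion in a spherical polyhedron. He knew of no efficient way to generate either its path or its position at a given time with guaranteed accuracy, and he analyzed a random walk instead. Linear extensions can now be sampled in nearly quadratic time [Wang (2026)]. The subject here is the simulation problem, for all convex polyhedra.

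Let $V:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous. Let $K$ be the closure of $\{V<\infty\}$, and assume throughout that $K$ has nonempty interior. Let $X$ be the solution of

$$dX_t\in-\partial V(X_t)\,dt+\sqrt2\,dB_t,$$

which exists and is unique [Cépa (1998)]. The main case is $V=0$ on $K$ and $V=\infty$ elsewhere. Then $X$ is Brownian motion in $K$ with normal reflection, normalized to have generator $\Delta$. Variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and $\mathscr L(X)$ denotes the distribution of $X$.

A *step of size* $h$ from a point $z$ has two parts. First set $Y=z+\sqrt h\,G$, where $G$ is standard normal in $\mathbb R^N$. Then, given $Y=y$, draw the new position from

$$\nu_y(dw)\propto\exp\Big(-V(w)-\frac{|w-y|^2}{2h}\Big)dw. \tag{1.1}$$

In the main case, $\nu_y$ is a Gaussian distribution restricted to $K$. To reach time $t$ in $2m$ steps, use the sizes $h_j=s_j-s_{j-1}$, where

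$$s_j=\frac t2\Big(\frac jm\Big)^3,\qquad s_{2m-j}=t-s_j,\qquad 0\le j\le m. \tag{1.2}$$

The principal result, proved in Section 5, is the following.

**THEOREM 2.** *Let $X_0=Z_0=x$, and suppose $V$ has a subgradient $p$ at $x$. Let $Z_1,\dots,Z_{2m}$ be generated by steps with the sizes given by (1.2). Then*

$$\|\mathscr L(Z_{2m})-\mathscr L(X_t)\|\le\frac{100\sqrt{2N+t|p|^2}}{m}.$$

For reflecting Brownian motion one can take $p=0$ at every $x\in K$, corners included. Thus $O(\sqrt N/\delta)$ steps give accuracy $\delta$, whatever $K$, $x$ and $t$ may be. The geometry enters only in the cost of drawing from (1.1). That is a static log-concave sampling problem, whose cost depends only logarithmically on how thin $K$ is. Section 6 deduces polynomial-time simulation of positions and paths in rational polyhedra, and of positions in spherical polyhedra.

The earlier guarantees known to me all depend on the geometry or on regularity. Bubeck, Eldan and Lehec (2018) and Lehec (2023) analyze the projected Euler scheme. Their bounds are polynomial in the dimension, but also in the time and the reciprocal of an inner radius. This is enough for polyhedra with inverse polynomial inradius, such as those arising from partial orders. In general it is exponential in the input length, and the wedge shows that some such dependence is unavoidable for that scheme. Leimkuhler, Sharma and Tretyakov (2023) obtain weak order one for smooth domains. Blanchet and Murthy (2018) simulate reflecting Brownian motion in an orthant exactly, allowing oblique reflection, but with infinite expected running time. Chen, Chewi, Rakhlin and Zhang (2026) and Blanchet, Jin and Liu (2026) give exact methods for unreflected diffusions with regular coefficients. The method here is not exact, and its cost is polynomial in $\delta^{-1}$ rather than in $\log\delta^{-1}$.

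The step (1.1) is not new. It is the *proximal sampler* of Titsias and Papaspiliopoulos (2018) and Lee, Shen and Tian (2021). Chen, Chewi, Salim and Wibisono (2022) bounded its rate of convergence to stationarity and related it to proximal methods in optimization. Kook, Vempala and Zhang (2024) applied it to convex bodies. Those works concern the approach to equilibrium. Here the sampler is shown to follow the diffusion at every time, with no smoothness assumption.

The analysis is modeled on that of the variational scheme of Jordan, Kinderlehrer and Otto (1998), in which each step solves a minimization problem over probability measures. Its sharp error bound follows from a discrete evolution variational inequality; see Nochetto, Savaré and Verdi (2000) and Chapter 4 of Ambrosio, Gigli and Savaré (2008). Durmus, Majewski and Miasojedow (2019) used such an inequality, with an error term depending on regularity, for the Euler scheme. The main observation below, which I have not found in the literature, is that (1.1) satisfies one with no error term.

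Section 2 collects facts about the diffusion, and Section 3 gives the inequalities for a single step. Section 4 bounds the error in Wasserstein distance. Section 5 passes to variation distance and shows that the rate is sharp. Section 6 treats the cost of the steps.

## 2. Preliminary results on the diffusion

Until the proof of Theorem 2, assume that $\pi(dz)=e^{-V(z)}dz$ is a probability measure. Let $\mathscr P$ be the set of probability measures on $K$ with finite second moment. Let $W$ denote the quadratic Wasserstein distance and $D(\cdot\,|\,\cdot)$ relative entropy. For $\rho=f\pi$ put

$$F(\rho)=D(\rho\,|\,\pi),\qquad I(\rho)=\int|\nabla\log f|^2\,d\rho .$$

The Fisher information $I(\rho)$ is taken to be infinite unless $F(\rho)<\infty$ and $f\in W^{1,1}_{\rm loc}(\operatorname{int}K)$. Write $\rho T_s$ for the distribution of $X_s$ when $X_0\sim\rho$.

**PROPOSITION 2.1.** *Let $\rho,\sigma\in\mathscr P$.*

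(a) *If $F(\sigma)<\infty$ and $0\le s<s'$, then*

$$W^2(\rho T_{s'},\sigma)-W^2(\rho T_s,\sigma)\le2\int_s^{s'}\big(F(\sigma)-F(\rho T_u)\big)\,du. \tag{2.1}$$

(b) *For $s>0$ the function $F(\rho T_s)$ is finite, convex and nonincreasing, and $I(\rho T_s)\le I(\rho)$.*

(c) *If $I(\sigma)<\infty$, then $F(\sigma)-F(\rho)\le I(\sigma)^{1/2}W(\sigma,\rho)$.*

(d) $\|\rho T_s-\sigma T_s\|\le W(\rho,\sigma)/\sqrt s$.

These facts are known. Ambrosio, Savaré and Zambotti (2009) show that $\rho T_s$ is the Wasserstein gradient flow of the geodesically convex functional $F$, which is (a). They construct $X$ from its Dirichlet form. Their stability theorem, applied to the Moreau–Yosida approximations of $V$, identifies it with Cépa's solution. Parts (b) and (c) are general properties of convex gradient flows, together with the fact that $I^{1/2}$ is the slope of $F$. See Theorems 2.4.9, 2.4.15 and 10.4.9 of Ambrosio, Gigli and Savaré (2008). Part (d) follows from the bound $\operatorname{Lip}(T_s\psi)\le\|\psi\|_\infty/\sqrt{2s}$, which is Theorem 6.5 of Ambrosio, Gigli and Savaré (2014).

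The potential in (1.1) is $h^{-1}$-strongly convex. Hence $\nu_y$ satisfies the Talagrand and logarithmic Sobolev inequalities

$$W^2(\sigma,\nu_y)\le2h\,D(\sigma\,|\,\nu_y), \tag{2.2}$$

$$D(\sigma\,|\,\nu_y)\le\frac h2\int\Big|\nabla\log\frac{d\sigma}{d\nu_y}\Big|^2d\sigma . \tag{2.3}$$

See Otto and Villani (2000) and, for nonsmooth $V$, Lemma 2.4.13 of Ambrosio, Gigli and Savaré (2008). Pinsker's inequality $\|\rho-\sigma\|^2\le D(\rho\,|\,\sigma)/2$ will also be used.

The dimension enters only through the next elementary bound, which does not require $e^{-V}$ to be integrable.

**PROPOSITION 2.2.** *If $p\in\partial V(x)$, then $\int|w-x|^2\nu_x(dw)\le2Nh+h^2|p|^2$.*

PROOF. Use polar coordinates $w=x+r\theta$. For each $\theta$, the function $V(x+r\theta)+|p|r$ is convex on $r\ge0$ and minimal at $0$, so it is nondecreasing. The conditional density of $r$ given $\theta$ is therefore a nonincreasing function times

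$$r^{N-1}\exp\big(|p|r-r^2/2h\big).$$

Removing the nonincreasing factor can only increase $Er^2$. For the density that remains, integration by parts gives

$$Er^2=Nh+h|p|Er\le Nh+\tfrac12h^2|p|^2+\tfrac12Er^2.\qquad\square$$

## 3. Preliminary calculations for one step

Let $P_h$ be the transition kernel of a step of size $h$, and let $\gamma_h$ be the $N(0,h\,\mathrm{Id})$ density. Define

$$\Pi(dz,dy)=\pi(dz)\,\gamma_h(y-z)\,dy.$$

Under $\Pi$, the marginal of $y$ is $\pi*\gamma_h$ and the conditional distribution of $z$ given $y$ is $\nu_y$. Put

$$M(\rho)=D(\rho*\gamma_h\,|\,\pi*\gamma_h).$$

This is the relative entropy halfway through the step.

**PROPOSITION 3.1.** *If $\rho,\sigma\in\mathscr P$ and $F(\sigma)<\infty$, then $M(\rho)<\infty$ and*

$$W^2(\rho P_h,\sigma)\le W^2(\rho,\sigma)+2h\big(F(\sigma)-M(\rho)\big). \tag{3.1}$$

PROOF. Let $(Z,U)$ be an optimal coupling of $\rho$ and $\sigma$. Let $Y=Z+\sqrt h\,G$, with $G$ independent of $(Z,U)$. We compute the relative entropy of $\mathscr L(U,Y)$ with respect to $\Pi$ in two ways.

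First condition on $U$. The conditional distribution of $Y$ is a mixture of the distributions $N(Z,h\,\mathrm{Id})$, and it is compared with $N(U,h\,\mathrm{Id})$. By the chain rule and convexity of relative entropy,

$$D(\mathscr L(U,Y)\,|\,\Pi)\le F(\sigma)+\frac{E|Z-U|^2}{2h}=F(\sigma)+\frac{W^2(\rho,\sigma)}{2h}.$$

Next condition on $Y$, and let $\sigma_y$ be the distribution of $U$ given $Y=y$. By the chain rule and (2.2),

$$D(\mathscr L(U,Y)\,|\,\Pi)=M(\rho)+E\,D(\sigma_Y\,|\,\nu_Y)\ge M(\rho)+\frac{E\,W^2(\sigma_Y,\nu_Y)}{2h}.$$

Since $E\sigma_Y=\sigma$ and $E\nu_Y=\rho P_h$, joint convexity of $W^2$ gives $E\,W^2(\sigma_Y,\nu_Y)\ge W^2(\sigma,\rho P_h)$. Comparing the two displays proves (3.1). $\square$

Taking $\sigma=\pi$ shows that $M(\rho)<\infty$ and $\rho P_h\in\mathscr P$ for every $\rho\in\mathscr P$.

The next result compares the entropy lost in the two halves of a step. Closely related estimates appear in Chen, Chewi, Salim and Wibisono (2022) and Wibisono (2025).

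**PROPOSITION 3.2.** *For every $\rho\in\mathscr P$,*

$$M(\rho)-F(\rho P_h)\ge\frac h2I(\rho P_h). \tag{3.2}$$

*In particular, $I(\rho P_h)<\infty$. If $I(\rho)<\infty$, then also*

$$F(\rho)-M(\rho)\le\frac h2I(\rho),\qquad\|\rho-\rho P_h\|\le\frac12\sqrt{hI(\rho)}. \tag{3.3}$$

PROOF. Let $g=(\rho*\gamma_h)/(\pi*\gamma_h)$. The joint distribution of the new position $Z'$ and the intermediate point $Y$ is $g(y)\Pi(dz,dy)$. Its relative entropy with respect to $\Pi$ is $M(\rho)$, and $\rho P_h=f_1\pi$ with $f_1=g*\gamma_h$.

The function $f_1(z)e^{|z|^2/2h}$ is a Laplace transform that is finite almost everywhere on $K$. Hence $f_1$ is finite and smooth on $\operatorname{int}K$. Given $Z'=z$, the point $Y$ has density

$$\kappa_z(y)=g(y)\gamma_h(y-z)/f_1(z),$$

whose mean is $z+h\nabla\log f_1(z)$. Any distribution with mean $z+v$ has relative entropy at least $|v|^2/2h$ with respect to $N(z,h\,\mathrm{Id})$. The chain rule now gives

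$$M(\rho)=F(\rho P_h)+E\,D\big(\kappa_{Z'}\,|\,N(Z',h\,\mathrm{Id})\big)\ge F(\rho P_h)+\frac h2I(\rho P_h).$$

For (3.3), let $Z\sim\rho=f\pi$ and $Y=Z+\sqrt h\,G$. The distribution $\rho_y$ of $Z$ given $Y=y$ has density $f/g(y)$ with respect to $\nu_y$. By the chain rule and (2.3),

$$F(\rho)-M(\rho)=E\,D(\rho_Y\,|\,\nu_Y)\le\frac h2E|\nabla\log f(Z)|^2=\frac h2I(\rho).$$

Finally, $\|\rho-\rho P_h\|\le E\|\rho_Y-\nu_Y\|$, and the inequalities of Pinsker and Jensen bound this by $\frac12\sqrt{hI(\rho)}$. $\square$

**PROPOSITION 3.3.** *If $\rho,\sigma\in\mathscr P$ have finite Fisher information, then for every $h>0$,*

$$\|\rho-\sigma\|\le\frac12\sqrt{hI(\rho)}+\frac12\sqrt{hI(\sigma)}+\frac{W(\rho,\sigma)}{2\sqrt h}.$$

PROOF. The distributions $N(z,h\,\mathrm{Id})$ and $N(u,h\,\mathrm{Id})$ are within $|z-u|/(2\sqrt h)$ in variation distance. Thus

$$\|\rho P_h-\sigma P_h\|\le\|\rho*\gamma_h-\sigma*\gamma_h\|\le W(\rho,\sigma)/(2\sqrt h).$$

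Apply (3.3) to both $\rho$ and $\sigma$. $\square$

## 4. The comparison with the diffusion

We now play (3.1) against its continuous counterpart (2.1). The diffusion runs for half the time, then the sampler takes its step, and then the diffusion runs for the other half. With this arrangement the entropy of the diffusion drops out.

**PROPOSITION 4.1.** *Let $\rho,\mu\in\mathscr P$ with $I(\rho)<\infty$. Then*

$$W^2(\rho P_h,\mu T_h)\le W^2(\rho,\mu)+\frac{h^2}2\big(I(\rho)-I(\rho P_h)\big). \tag{4.1}$$

*Moreover, $I(\rho P_h)\le I(\rho)$ and $F(\rho)-M(\rho)\ge M(\rho)-F(\rho P_h)$.*

PROOF. Write $\mu_u=\mu T_u$. Use (2.1) with $\sigma=\rho$, then (3.1) with $\sigma=\mu_{h/2}$, and then (2.1) with $\sigma=\rho P_h$:

$$W^2(\rho,\mu_{h/2})-W^2(\rho,\mu)\le hF(\rho)-2\int_0^{h/2}F(\mu_u)\,du,$$

$$W^2(\rho P_h,\mu_{h/2})-W^2(\rho,\mu_{h/2})\le2hF(\mu_{h/2})-2hM(\rho),$$

$$W^2(\rho P_h,\mu_h)-W^2(\rho P_h,\mu_{h/2})\le hF(\rho P_h)-2\int_{h/2}^hF(\mu_u)\,du.$$

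Since $F(\mu_u)$ is convex in $u$, we have $hF(\mu_{h/2})\le\int_0^hF(\mu_u)\,du$. Adding the three inequalities therefore gives

$$W^2(\rho P_h,\mu T_h)-W^2(\rho,\mu)\le h\Big[\big(F(\rho)-M(\rho)\big)-\big(M(\rho)-F(\rho P_h)\big)\Big].$$

By (3.2) and (3.3), the bracket is at most $\frac h2(I(\rho)-I(\rho P_h))$. This proves (4.1). Taking $\mu=\rho$ shows that the bracket is nonnegative, which gives the last two claims. $\square$

The monotonicity of $I$ along the sampler was proved by another method in Wibisono (2025).

**THEOREM 1.** *Suppose $\pi=e^{-V}dz$ is a probability measure and $\rho\in\mathscr P$ has $I(\rho)<\infty$. For any step sizes $h_1,\dots,h_k$ with sum $t$,*

$$W(\rho P_{h_1}\cdots P_{h_k},\ \rho T_t)\le\Big(\max_jh_j\Big)\sqrt{I(\rho)/2}.$$

PROOF. Let $\rho_j=\rho P_{h_1}\cdots P_{h_j}$. By (4.1), the squared distance is at most $\frac12\sum_jh_j^2\big(I(\rho_{j-1})-I(\rho_j)\big)$. The differences are nonnegative, and their sum is at most $I(\rho)$. $\square$

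The bound is of first order in the step size. It involves neither the time, the dimension nor any regularity of $V$. It agrees, including the constant, with the bound for the variational scheme in Theorem 4.0.7 of Ambrosio, Gigli and Savaré (2008).

A point mass has infinite Fisher information, so a start at a point needs a further estimate.

**PROPOSITION 4.2.** *Let $p\in\partial V(x)$ and $J(s)=2N/s+|p|^2$. For any step sizes, let $\rho_j=\delta_xP_{h_1}\cdots P_{h_j}$ and $s_j=h_1+\cdots+h_j$. Then*

$$I(\rho_j)\le2J(s_j)\qquad(j\ge1), \tag{4.2}$$

$$W(\rho_1,\delta_xT_{h_1})\le6h_1\sqrt{J(h_1)}. \tag{4.3}$$

PROOF. Fix $j$ and write $s=s_j$. Let $\sigma$ be the measure (1.1) with $y=x$ and $h=s$. Since $\nabla\log(d\sigma/d\pi)(w)=-(w-x)/s$, Proposition 2.2 gives

$$W^2(\delta_x,\sigma)\le s^2J(s),\qquad I(\sigma)\le J(s). \tag{4.4}$$

Let $M_i$ denote $M(\rho_{i-1})$, computed with step size $h_i$. Summing (3.1) over the first $j$ steps gives

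$$W^2(\rho_j,\sigma)+2\sum_{i=1}^jh_i\big(M_i-F(\sigma)\big)\le W^2(\delta_x,\sigma). \tag{4.5}$$

By (3.2) and the monotonicity of $I$, we have $M_l-F(\rho_l)\ge\frac12h_lI(\rho_j)$ for $1\le l\le j$. By the last claim of Proposition 4.1, $F(\rho_{l-1})-M_l$ has the same lower bound for $2\le l\le j$. Adding these decrements,

$$M_i-F(\rho_j)\ge\big(\tfrac12h_i+s-s_i\big)I(\rho_j).$$

Now

$$\sum_{i=1}^j2h_i\big(\tfrac12h_i+s-s_i\big)=\sum_{i=1}^j\big[(s-s_{i-1})^2-(s-s_i)^2\big]=s^2.$$

Hence (4.5) and Proposition 2.1(c) give

$$\begin{aligned}W^2(\rho_j,\sigma)+s^2I(\rho_j)&\le W^2(\delta_x,\sigma)+2s\big(F(\sigma)-F(\rho_j)\big)\\&\le W^2(\delta_x,\sigma)+s^2I(\sigma)+W^2(\rho_j,\sigma).\end{aligned}$$

With (4.4), this proves (4.2).

For (4.3), take $j=1$, so that $s=h_1$. Let $\eta$ be either $\rho_1$ or $\delta_xT_s$. In both cases

$$W^2(\eta,\sigma)\le W^2(\delta_x,\sigma)+2s\big(F(\sigma)-F(\eta)\big).$$

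In the first case this follows from (3.1) and (3.2), and in the second from Proposition 2.1(a) and (b). By Proposition 2.1(c) and (4.4), $w=W(\eta,\sigma)$ satisfies $w^2\le s^2J(s)+2s\sqrt{J(s)}\,w$. Thus $w\le3s\sqrt{J(s)}$, and the triangle inequality finishes the proof. $\square$

## 5. The error in variation distance

Steps near time $0$ must be short because the Fisher information is large there. Steps near time $t$ must be short because little time remains in which Proposition 2.1(d) can smooth their errors. The cubic grading (1.2) meets both requirements without changing the order of the number of steps.

**THEOREM 2.** *Let $V$ be convex and lower semicontinuous, with $K$ having nonempty interior. Let $X_0=Z_0=x$ and $p\in\partial V(x)$, and use the step sizes given by (1.2). Then*

$$\|\mathscr L(Z_{2m})-\mathscr L(X_t)\|\le\frac{100\sqrt{2N+t|p|^2}}{m}.$$

PROOF. First suppose $e^{-V}$ is integrable, and normalize it. Let $Q=(2N+t|p|^2)^{1/2}$, so that $J(s)\le Q^2/s$ for $s\le t$. Put

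$$\rho_j=\mathscr L(Z_j),\qquad\eta_j=\rho_jT_{t-s_j}.$$

Then $\eta_0=\mathscr L(X_t)$ and $\eta_{2m}=\mathscr L(Z_{2m})$.

For $1\le a<b<2m$, apply Theorem 1 to steps $a+1,\dots,b$ started from $\rho_a$, and then apply Proposition 2.1(d). Since $I(\rho_a)\le2Q^2/s_a$ by (4.2), this gives

$$\|\eta_a-\eta_b\|\le\frac{Q\,\max_{a<j\le b}h_j}{\sqrt{s_a(t-s_b)}}. \tag{5.1}$$

Let $a<m$ be a power of two and let $b=\min(2a,m)$. Then $h_j\le6ta^2/m^3$ for $j\le b$, and $t-s_b\ge t/2$. So (5.1) is at most $12Q\sqrt a\,m^{-3/2}$. Summing over these values of $a$,

$$\|\eta_1-\eta_m\|\le\frac{12Q}{(1-2^{-1/2})\,m}\le\frac{41Q}m.$$

The right side of (5.1) is unchanged when $(a,b)$ is replaced by $(2m-b,2m-a)$. Hence also $\|\eta_m-\eta_{2m-1}\|\le41Q/m$.

The first and last steps remain. Both have size $h=t/(2m^3)$. By (4.3) and Proposition 2.1(d),

$$\|\eta_0-\eta_1\|\le\frac{6Q\sqrt h}{\sqrt{t/2}}=6Qm^{-3/2}.$$

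For the last step put $\rho=\rho_{2m-1}$, so that $I(\rho)\le4Q^2/t$. Both $\rho P_h$ and $\rho T_h$ have Fisher information at most $I(\rho)$. By Theorem 1 they are within $h\sqrt{I(\rho)/2}$ in the distance $W$. Proposition 3.3 then gives

$$\|\eta_{2m-1}-\eta_{2m}\|\le2\sqrt{hI(\rho)}\le3Qm^{-3/2}.$$

The four bounds add up to at most $91Q/m$.

In general, let $V_R$ equal $V$ on the closed ball of radius $R$ about $x$, and $\infty$ outside it. Then $e^{-V_R}$ is integrable and $p\in\partial V_R(x)$, so the bound holds for $V_R$. By pathwise uniqueness, the diffusions for $V$ and $V_R$ agree until the first of them reaches distance $R$ from $x$. The measure (1.1) for $V_R$ is the one for $V$ conditioned on the ball, so the two samplers can be coupled to agree until the sampler for $V$ leaves the ball. Both exceptional probabilities tend to zero as $R\to\infty$. $\square$

No other partition of the time interval improves the order of this bound over the class of convex potentials.

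**PROPOSITION 5.1.** *Let $V(z)=|z|^2/2$, $x=0$ and $t=1$. There is an absolute constant $c>0$ such that, for any $k$ step sizes with sum $1$,*

$$\|\mathscr L(Z_k)-\mathscr L(X_1)\|\ge c\min(1,\sqrt N/k).$$

PROOF. Here $X_1\sim N(0,(1-e^{-2})\mathrm{Id})$. A step of size $h$ takes $N(0,v\,\mathrm{Id})$ to $N(0,v'\mathrm{Id})$, where $1-v'=(1-v)/(1+h)^2$. Thus $Z_k$ has variance $1-\prod_j(1+h_j)^{-2}$ in each coordinate. Since

$$\prod_j(1+h_j)\le(1+1/k)^k\le e^{1-1/(6k)},$$

this variance is less than that of $X_1$ by at least $e^{-2}/(3k)$. Two centered isotropic Gaussian distributions whose variances have ratio $1-u$ are at variation distance at least a constant times $\min(1,u\sqrt N)$ [Devroye, Mehrabian and Reddad (2018)]. $\square$

## 6. The cost of the steps

In this section $X$ is reflecting Brownian motion. Operations are counted in the real-number model usual for log-concave sampling, in which arithmetic, elementary functions, and uniform and normal random variables have unit cost. Finite precision implementation is not considered.

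We use the following known result [Lovász and Vempala (2006); see also Kook and Vempala (2025)]. Suppose a log-concave density on $\mathbb R^N$ can be evaluated up to a constant factor. Suppose we are given a ball of radius $r'$ on which the density is at least $e^{-1}$ times its maximum, and a bound $R'$ on the root mean square distance from the center of that ball. Then the density can be sampled to within $\varepsilon$ in variation distance, using a number of evaluations and operations polynomial in $N$, $\log(R'/r')$ and $1/\varepsilon$.

**COROLLARY 1.** *Let $K$ be a rational polyhedron with nonempty interior, not necessarily bounded. Let $x\in K$ and $t>0$ be rational, let $L$ be the total bit length of these data, and let $0<\delta<1$. Each of the following can be generated in a number of operations polynomial in $L$ and $\delta^{-1}$:*

(a) *a point $Z$ with $\|\mathscr L(Z)-\mathscr L(X_t)\|\le\delta$;*

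(b) *a piecewise linear path that can be coupled with $X$ so that, with probability at least $1-\delta$, the two are within $\delta\sqrt t$ throughout $[0,t]$.*

PROOF. (a) Take $m=\lceil400\sqrt{2N}/\delta\rceil$. By Theorem 2, the ideal sampler has error at most $\delta/4$. Linear programming gives a ball $B(c,r)\subset K$ with $\log(1+|c|)$ and $|\log r|$ bounded by a polynomial in $L$ [Grötschel, Lovász and Schrijver (1988)].

Consider a step from $z$ through $y$. Apply Proposition 2.2 at the point $z$ to the potential $V(w)+\langle z-y,w\rangle/h$. It shows that the new position has mean square distance at most $2Nh+|z-y|^2$ from $z$. Thus $E|Z_j-Z_{j-1}|^2\le3Nh_j$, and the intermediate points satisfy

$$E\max_j|Y_j-x|\le3\sqrt{2mNt}.$$

Stop, with an arbitrary output, if some $|Y_j-x|$ exceeds $12\sqrt{2mNt}/\delta$. For the ideal sampler this has probability at most $\delta/4$.

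Otherwise, round $y=Y_j$ to a rational point $y'$ with $|y-y'|\le\delta\sqrt h/(8m)$. The point $y'$ has polynomially many bits. By (2.3) and Pinsker's inequality,

$$\|\nu_y-\nu_{y'}\|\le\frac{|y-y'|}{2\sqrt h}\le\frac{\delta}{16m}.$$

The nearest point $z_0$ of $K$ to $y'$ can be found in polynomial time [Kozlov, Tarasov and Khachiyan (1980)]. It is the mode of $\nu_{y'}$. By Proposition 2.2, applied at $z_0$ with subgradient $0$, the mean square distance from $z_0$ under $\nu_{y'}$ is at most $2Nh$. Put

$$d=|c-z_0|+r,\qquad\lambda=\min\Big(1,\frac{2h}{d\,(2|z_0-y'|+d)}\Big).$$

The ball $z_0+\lambda(B(c,r)-z_0)$ lies in $K$, and on it the density of $\nu_{y'}$ is at least $e^{-1}$ times its maximum. The resulting $\log(R'/r')$ is polynomial in $L$ and $\log\delta^{-1}$. Hence $\nu_{y'}$ can be sampled to within $\delta/(8m)$ in polynomial time. The errors over all $2m$ steps total less than $\delta$.

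Note that this procedure also accepts real starting points. Its cost depends on the starting point only through a polynomial in $\log(1+|x|)$.

(b) Divide $[0,t]$ into $q$ equal intervals, and apply (a) on each with accuracy $\delta/(2q)$. The accuracy in (a) is uniform in the starting point. By the Markov property, the simulated points can therefore be coupled to equal the values of $X$ at all division times, except with probability $\delta/2$.

By convexity, the reflection term in Itô's formula for $|X_s-X_0|^2$ is nonpositive. Doob's inequality then gives

$$E\sup_{s\le\tau}|X_s-X_0|^4\le CN^2\tau^2,$$

where $C$ denotes an absolute constant. So the probability that $X$ moves farther than $\delta\sqrt t/2$ from its initial position during some interval is at most $CN^2/(q\delta^4)$. Choose $q$ of order $N^2\delta^{-5}$ and interpolate linearly. $\square$

Finally we return to the spherical setting in which Matthews raised the question.

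**COROLLARY 2.** *Let $N\ge6$, let $H'\subset\mathbb R^N$ be a rational polyhedral convex cone with nonempty interior, and let $H=H'\cap S_{N-1}$. Let $\Theta$ be Brownian motion on $H$ with normal reflection, started at $x/|x|$ for a nonzero rational $x\in H'$. For rational $t>0$ and $0<\delta<1$, the distribution of $\Theta_t$ can be sampled to within $\delta$ in variation distance. The number of operations is polynomial in $\delta^{-1}$ and the bit length of the data.*

PROOF. The set $H$ is a geodesically convex subset of the sphere, of diameter less than $4$. Two standard consequences of its nonnegative curvature are needed.

First, the gradient bound behind Proposition 2.1(d) holds on $H$, by the same reference. It shows that the distributions at time $64$ from any two starting points are within $1/2$. Thus, at a cost of $\delta/4$, we may assume $t\le64\lceil\log_2(4/\delta)\rceil$.

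Second, the transition densities satisfy $p_{s'}\ge(s/s')^{N/2}p_s$ for $s<s'$. This is the inequality of Li and Yau (1986), extended to nonsmooth spaces by Garofalo and Mondino (2014). Hence

$$\|\mathscr L(\Theta_s)-\mathscr L(\Theta_t)\|\le\frac{N|s-t|}{2t}. \tag{6.1}$$

Let $\tau=t/q\le1$. Starting from a point $\theta\in H$, run reflecting Brownian motion in the cone $H'$ for time $\tau$, and rescale the endpoint to unit length. The reflection has no radial component. By the skew-product decomposition, the result is the spherical motion observed at the independent time

$$A=\int_0^\tau R_s^{-2}\,ds,$$

where $R$ is distributed as $|\theta+\sqrt2B|$. Since $|z|^{-4}$ is superharmonic for $N\ge6$, we have $ER_s^{-4}\le1$. By the Cauchy–Schwarz inequality,

$$E|R_s^{-2}-1|\le\big(E(R_s^2-1)^2\big)^{1/2}\le C(\sqrt s+Ns).$$

Repeating this operation $q$ times produces $\Theta_S$, where $S$ is independent of $\Theta$ and $E|S-t|\le Ct(\sqrt\tau+N\tau)$. By (6.1), the error is at most $\delta/4$ if $q=\lceil C'tN^2/\delta^2\rceil$ for a large enough absolute constant $C'$. Carry out each of the $q$ operations to accuracy $\delta/(2q)$ by Corollary 1(a). $\square$

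The proofs use both convexity and reversibility, so they do not cover oblique reflection. They also leave open whether the cost can be made polynomial in $\log\delta^{-1}$ while remaining polynomial in the bit length.
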